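# A Minimax Initial Design for Branching and Nested Hyperparameters, and the Price of Not Knowing Their Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

The branching and nested (B&N) kernel of Zhang et al. (2024) gives each branch of a search space its own correlation parameters. These parameters are unknown in practice, and the choice of an initial design was left open. We determine, up to constant factors, how many extra evaluations it costs not to know them. We assume noise-free evaluations, a Matérn kernel for the shared variables, and qualitative nested variables whose settings are, on average, at least as correlated within a branch as across branches. If branching variable $k$ has $l_k$ branches and branch $b$ has $g_{kb}$ nested settings, the price is

$$\Lambda=\prod_k\sum_{b=1}^{l_k}\frac{g_{kb}}{g_{kb}+l_k-1}.$$

For large $m$, an explicit random design with $O(\Lambda m)$ runs is as accurate as the best $m$-run design built from the true parameters, whatever their values. A strategy that does not know the parameters attains the same bound on worst-case simple regret. Conversely, every such design or strategy, even an adaptive and randomized one, needs $\Omega(\Lambda m)$ runs. The constants depend only on the Matérn kernel, and no logarithmic factor is lost. The price is one for crossed factors and can be exponential in the number of branching variables under nesting. The results also cover branching trees of any depth.

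## 1 INTRODUCTION

Many tuning parameters exist only after another choice has been made. A network depth, for example, is defined only once a network family has been selected. Zhang et al. (2024) model such spaces by a Gaussian process (GP) in which a nested variable can be influential in one branch and nearly inert in another. With $d$ shared variables, Matérn smoothness $\nu$ and $L$ categorical combinations, they state a simple regret bound of order $(L/n)^{\nu/d}$, up to logarithms. They close by asking how space-filling designs should be extended to these spaces.

The factor $L$ treats the combinations as unrelated. Someone who knows the correlations can do better by spending runs where the function varies. The B&N procedure has to estimate the correlations, and its initial design is fixed before any data exist. How far the guarantee can be improved therefore depends on how closely the informed experimenter can be imitated.

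The difficulty already appears with two branches, one without nested variables and one with $g$ nested settings. If the nested variable is inert, the first branch needs half of the runs. If it is influential, the second branch needs a fraction $g/(g+1)$. Meeting both demands inflates the budget by $1/2+g/(g+1)$. We show that extreme cases of this kind determine the price: the allocation that serves them also serves the whole continuum of kernels between them.

Under the assumptions of Section 2.2, this paper makes four contributions:

1. We solve the problem of allocating runs to categorical combinations exactly. The solution is unique and does not depend on $d$ or $\nu$ (Theorem 1).
2. We prove that sampling from this allocation matches the best informed design with $O(\Lambda)$ times as many runs, once the informed budget is at least $L$. For large budgets the same bound holds for simple regret (Theorem 2).
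3. We prove a matching lower bound, for budgets of at least $L^2$, for all adaptive and randomized strategies. It applies to the B&N procedure with any parameter estimator (Theorem 3).
4. We show that Latin hypercube designs and uniform sampling of combinations can need exponentially more runs than the optimal allocation when branches have unequal sizes (Section 3).

## 2 A MINIMAX DESIGN FOR BRANCHING AND NESTED TUNING PARAMETERS

### 2.1 Previous Work on Designs and Regret

For quantitative inputs, Bull (2011) proves that the minimax simple regret over a Matérn reproducing kernel Hilbert space (RKHS) ball has order $n^{-\nu/d}$. Our lower bound uses the hidden-bump argument of that paper. Ma and Blaschko (2020) give regret upper bounds for an additive kernel on conditional spaces. Roustant et al. (2020) characterize the validity of block correlation matrices of the type used here.

Hung et al. (2009) introduce branching Latin hypercube designs, and Chen et al. (2019) construct sliced versions. Goos and Jones (2019) study optimal designs for regression with nested factors. Recent work on initialization in Bayesian optimization includes Ren and Sweet (2024) and Cheon et al. (2026). To our knowledge, no earlier work determines the efficiency that a B&N design can guarantee over the unknown correlation parameters.

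Several ideas below come from elsewhere. Comparing a design with the best design for the true parameter is the standardized maximin principle (Dette, 1997). Our allocation is a normalized envelope, as in universal coding (Shtarkov, 1987). Sampling guided by leverage scores is studied by Bach (2017), and Avron et al. (2019) find a universal leverage bound for stationary kernels on an interval.

For a fixed kernel we use standard tools: multilevel Monte Carlo approximation (Wasilkowski and Woźniakowski, 2007; Krieg, 2019) and the eigenvalue bound of Micchelli and Wahba (1981). The main new step is the sharp comparison across B&N kernels in Theorem 1.

### 2.2 A New Allocation for Branching and Nested Parameters

The search space is $\mathcal X=[0,1]^d\times\mathcal A$, where $d\ge1$, $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_q$ and $L=|\mathcal A|$. The kernel is

$$R\big((w,a),(w',a')\big)=R_\theta(w,w')\,T(a,a'),\qquad T=T_1\otimes\dots\otimes T_q .$$

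Here $R_\theta$ is a fixed Matérn kernel with smoothness $0<\nu<\infty$. Throughout, $c$ and $C$ are positive constants that depend only on $d$, $\nu$ and $\theta$.

Each factor is called a *block* and is described by a rooted tree. An internal node $v$ is a branching variable with $l_v\ge2$ children. A terminal node $b$ carries $r_b\ge0$ qualitative nested variables, whose settings form a full factorial $\mathcal V_b$ of size $g_b\ge1$. The *levels* of the block are the elements of $\mathcal A_k=\bigsqcup_b\mathcal V_b$.

Two levels in different terminal nodes have correlation $\rho_v=e^{-\gamma_v}$, where $v$ is their last common ancestor. Two levels $y,y'\in\mathcal V_b$ have correlation

$$W_b(y,y')=\exp\Big\{-\sum_{j=1}^{r_b}\phi^b_j\,\mathbb 1\{y_j\ne y_j'\}\Big\}.$$

All $\gamma_v$ and $\phi_j^b$ lie in $(0,\infty)$. Trees of depth one give the kernel of Zhang et al. (2024) for qualitative nested variables.

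**Definition 1.** Write $v^-$ for the parent of $v$. Let $\bar\rho_b$ be the average off-diagonal entry of $W_b$, with $\bar\rho_b=1$ if $g_b=1$. The matrix $T$ is *admissible* if, in every block, $\rho_v\ge\rho_{v^-}$ at each non-root internal node and $\bar\rho_b\ge\rho_{b^-}$ at each terminal node.

Let $J_v$ be the all-ones matrix on the levels under $v$, extended by zero, and put $\rho_{v^-}=0$ at the root. Then

$$T_k=\sum_{v\text{ internal}}(\rho_v-\rho_{v^-})J_v+\sum_{b\text{ terminal}}(W_b-\rho_{b^-}J_b).\tag{1}$$

On $\mathcal V_b$, the matrix $W_b-\rho_{b^-}J_b$ agrees with $W_b\succ0$ on vectors that sum to zero. Its eigenvalue on constants is at least $1-\rho_{b^-}>0$. Hence every admissible $T$ is positive definite.

**Remark 1.** At depth one, with one nested variable per branch, admissibility is exactly the constraint $\phi\le\gamma$ that Zhang et al. (2024, Remark 1) recommend for estimation. With several nested variables, it holds whenever $\sum_j\phi_j^b\le\gamma$. Bounding each $\phi^b_j$ separately would not ensure a valid kernel. For two branches with $r$ binary variables each and all $\phi_j^b=\gamma$, the contrast between the branches has a quadratic form with the sign of $((1+\rho)/2)^r-\rho$. This is negative for large $r$.

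An *allocation* is a strictly positive probability vector $\pi$ on $\mathcal A$.

**Definition 2.** For a level $a_k\in\mathcal V_b$, let

$$N(a_k)=g_b+\sum_{v\text{ an ancestor of }b}(l_v-1).$$

For $a\in\mathcal A$, put $N(a)=\prod_kN(a_k)$, and define

$$\Lambda=\sum_{a\in\mathcal A}\frac1{N(a)},\qquad \pi^\star(a)=\frac1{\Lambda N(a)},\qquad \Lambda(\pi)=\max_a\frac1{N(a)\pi(a)}.$$

The number $N(a)$ counts the distinct cases that remain when only the variables active at $a$ matter. At depth one, $\Lambda$ is the product displayed in the abstract. Summing $1/N(a)\le\Lambda(\pi)\pi(a)$ over $a$ shows that $\Lambda(\pi)\ge\Lambda$, with equality only for $\pi=\pi^\star$.

Put $p=d/(d+2\nu)$. For nonnegative weights $\mu$ on $\mathcal A$, write $T_\mu=\operatorname{diag}(\mu)^{1/2}\,T\operatorname{diag}(\mu)^{1/2}$. Using matrix powers, define

$$M(T,\pi)=\max_a\frac{(T_\pi^{\,p})_{aa}}{\pi(a)},\qquad M_*(T)=\max_{\mu}\operatorname{tr}T_\mu^{\,p},$$

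where the last maximum is over probability vectors. Both quantities are continuous on the positive semidefinite matrices $T$. Lemmas 2 and 3 in the appendix show that $M$ controls the error of sampling from $\pi$ from above, while $M_*$ controls the error of every design from below.

**Theorem 1.** *For every $p\in(0,1)$ and every allocation $\pi$,*

$$\sup_{T\text{ admissible}}\frac{M(T,\pi)}{M_*(T)}=\Lambda(\pi)^{1-p}.$$

*In particular, $\pi^\star$ is the unique minimizer of the left side.*

### 2.3 Convergence Results

Let $\|\cdot\|_T$ be the RKHS norm of $R_\theta\otimes T$. Given noise-free observations on a finite design $D$, let $\hat f_{T,D}$ and $s_{T,D}$ be the posterior mean and standard deviation of the centered GP. We use the standard facts

$$s_{T,D}(x)=\max\{f(x):\|f\|_T\le1,\ f|_D=0\},\qquad |f-\hat f_{T,D}|\le\|f\|_T\,s_{T,D}.\tag{2}$$

For a possibly random design, define

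$$\mathcal E_T(D)=\sup_{x\in\mathcal X}\big(\mathbb E\,s_{T,D}(x)^2\big)^{1/2},\qquad e_m(T)=\inf_{|D|\le m}\mathcal E_T(D).$$

The infimum includes random designs and may use $T$. Thus $e_m(T)$ is the accuracy available to an informed experimenter with $m$ runs.

A *strategy* $\mathsf S$ makes at most $n$ evaluations, possibly adaptively and at random, and then recommends a point $\hat x$. Its worst-case simple regret is

$$\operatorname{Reg}_T(\mathsf S)=\sup_{\|f\|_T\le1}\mathbb E\big[\max_x f(x)-f(\hat x)\big].$$

The benchmark $e_m(T)$ also has a meaning for regret. If $\hat x$ maximizes $\hat f_{T,D}-s_{T,D}$ and $x^*$ maximizes $f$, then (2) gives, for $\|f\|_T\le1$,

$$f(x^*)-f(\hat x)\le2s_{T,D}(x^*).\tag{3}$$

Since $x^*$ is not random, this informed strategy has regret at most $2\mathcal E_T(D)$. Conversely, a deterministic adaptive strategy with $m$ evaluations has regret at least $e_{m+1}(T)$, even if it knows $T$. To see this, apply (2) to the $m+1$ points that it produces on $f=0$.

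**Theorem 2.** *(a) Let $D$ consist of $n$ independent points, with $w$ uniform and, independently, $a\sim\pi$. For every admissible $T$ and every $m\ge L$,*

$$\mathcal E_T(D)\le C\Big(\frac{\Lambda(\pi)\,m}{n}\Big)^{\nu/d}e_m(T).$$

*(b) There is an $n_0$, depending only on the trees, $d$ and $\nu$, with the following property. For each $n\ge n_0$, a single strategy $\mathsf S$ with $n$ evaluations satisfies*

$$\operatorname{Reg}_T(\mathsf S)\le C\Big(\frac{\Lambda\,m}{n}\Big)^{\nu/d}e_m(T)$$

*for every admissible $T$ and every $m\ge L$. It uses $R_\theta$ but not $T$, and it recommends its best observed point.*

**Theorem 3.** *For every $\eta>0$ there are admissible matrices $T^a$, $a\in\mathcal A$, with the properties below. The parameters of block $k$ of $T^a$ depend only on $\eta$, $\nu/d$, the tree of that block and $a_k$.*

*(a) For every strategy $\mathsf S$ with $n\ge L^2$ evaluations, there is an $a$ such that, for all $m\ge1$,*

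$$\operatorname{Reg}_{T^a}(\mathsf S)\ge c\Big(\frac{\Lambda\,m}{(1+\eta)^q\,n}\Big)^{\nu/d}e_m(T^a).$$

*The same statement holds for $\mathcal E_{T^a}(D)$, for every random design $D$ with $n\ge L^2$ runs.*

*(b) Suppose that a random design has expected run count $n\pi(a)$ at each combination $a$, and that $n\min_a\pi(a)\ge1$. Then its bound holds with $\Lambda(\pi)$ in place of $\Lambda$.*

Taking $\eta=1/q$ makes Theorems 2 and 3 match up to constants. Taking a fixed $\eta$ shows that the exponential price does not require parameters that degenerate as $q$ grows. For blocks of bounded size, all parameters then lie in one compact subset of $(0,\infty)$.

**Remark 2.** Consider depth-one blocks in which all branches have the same nested variables and share the same $\phi$. A transitive permutation group then preserves $T$, so the uniform allocation has $M(T,\pi)=\operatorname{tr}T_\pi^{\,p}\le M_*(T)$. By Lemmas 2 and 3, the price is $O(1)$. On the same space, branch-specific parameters raise it to $\prod_k l_kg_k/(g_k+l_k-1)$. The price is thus caused by the feature that distinguishes the B&N kernel.

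**Remark 3.** Randomization is needed in Theorem 2(a). For $q\ge2$ crossed binary factors we have $\Lambda=1$. Nevertheless, every deterministic design with $n\ge\log_2q$ runs has $\mathcal E_T(D)\ge c(\log q)^{\nu/d}e_n(T)$ for some admissible $T$ (Appendix A.4).

## 3 APPLICATIONS TO COMMON DESIGNS

Consider blocks of depth one. To sample from $\pi^\star$, treat the blocks independently. In each block, choose branch $b$ with probability proportional to $g_b/(g_b+l-1)$, and then choose its nested setting uniformly.

Two other allocations are common. A random Latin hypercube, with categorical variables obtained by cutting coordinates into equal intervals, is uniform over branches and then over nested settings. The exploration step analyzed by Zhang et al. (2024) is uniform over the $L$ combinations.

Theorem 3(b) applies to both, because it uses only expected run counts. Theorem 2(a) shows that independent sampling attains these bounds. Table 1 gives the price of one block, and prices multiply across blocks.

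**Table 1: The Price $\Lambda(\pi)$ Of One Block.**

| Allocation | Formula | $g=(4,3)$ | $l=10$, $g=(100,1,\dots,1)$ |
|---|---|---|---|
| $\pi^\star$ | $\sum_b g_b/(g_b+l-1)$ | 1.55 | 1.82 |
| Uniform over branches | $l\,g_{\max}/(g_{\max}+l-1)$ | 1.60 | 9.17 |
| Uniform over combinations | $\sum_b g_b/(g_{\min}+l-1)$ | 1.75 | 10.90 |

The case $g=(4,3)$ is the ResNet and MobileNet space of Zhang et al. (2024), where uniform allocation over branches is close to optimal. Both common allocations are strictly worse than $\pi^\star$ whenever the $g_b$ are not all equal. With $q$ copies of such a block, they lose a factor exponential in $q$.

At depth one, the inequality $g+l-1\ge\sqrt{gl}$ and Cauchy–Schwarz give

$$\sum_b\frac{g_b}{g_b+l-1}\le\sum_b\sqrt{g_b/l}\le\Big(\sum_bg_b\Big)^{1/2}.$$

Hence $\Lambda\le\sqrt L$. The exponent $1/2$ is best possible, since a block with all $g_b=l$ has $l^2$ levels and price $l^2/(2l-1)$. Deeper trees can cost much more. A complete binary tree of depth $h$ with all $g_b=1$ has $\Lambda=L/(h+1)$.

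## 4 CONCLUSIONS AND OPEN PROBLEMS

For admissible B&N kernels with qualitative nested variables and large budgets, matching the best informed design takes $\Theta(\Lambda)$ times as many runs. Independent sampling from $\pi^\star$ attains this factor. Estimating the correlations during the search cannot reduce it in the worst case over the RKHS ball.

Several questions remain. We do not treat quantitative nested variables, or valid kernels that violate Definition 1. The threshold $n_0$ in Theorem 2(b) comes from a compactness argument and may be very large, so an efficient recommendation rule would be useful. Finally, an informed strategy that is both adaptive and randomized might have regret below $e_m(T)$; see Krieg (2026) on such comparisons. Our lower bound remains valid against that stronger competitor, but we do not prove a matching upper bound against it.

## A PROOFS

### A.1 Proof of Theorem 1

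Fix a block and a level $a\in\mathcal V_b$. A *side subtree* is rooted at a node that is off the path from the root to $b$ and whose parent is on that path. There are $N(a)-g_b$ side subtrees. A *comparison set* for $a$ consists of $\mathcal V_b$ and one level from each side subtree, so it has $N(a)$ elements.

We will use the identity

$$t^p=c_p\int_0^\infty\frac{t}{t+\lambda}\,\lambda^{p-1}\,d\lambda,\qquad t\ge0,\tag{4}$$

where $c_p>0$.

**Lemma 1.** *Let $K$ be the restriction of an admissible block matrix to a comparison set for $a$. Then $(K^p)_{aa}\le(K^p)_{yy}$ for every $y$ in that set.*

*Proof.* Put $G=(K+\lambda I)^{-1}$. Since $K(K+\lambda I)^{-1}=I-\lambda G$, identity (4) reduces the claim to $G_{aa}\ge G_{yy}$ for all $\lambda>0$. For $y\in\mathcal V_b$, equality follows by relabeling the nested variables. So fix $y\notin\mathcal V_b$.

*Step 1: averaging within the branch.* The vectors supported on $\mathcal V_b$ with sum zero form an invariant subspace $Z$ of $K$. Replace every off-diagonal entry of $W_b$ by $\bar\rho_b$. This leaves $K$ unchanged on $Z^\perp$ and replaces its eigenvalues on $Z$ by their mean.

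Therefore $G_{yy}$ is unchanged. By convexity of $t\mapsto1/(t+\lambda)$, the entry $G_{aa}=g_b^{-1}\sum_{a'\in\mathcal V_b}G_{a'a'}$ can only decrease. It suffices to treat the averaged matrix.

*Step 2: a Brownian representation.* Put $t_j=\bar\rho_b$ for $j\in\mathcal V_b$, and $t_j=\rho_v$ if $j$ represents a side subtree attached at $v$. Admissibility gives $K_{ij}=\min(t_i,t_j)$ for $i\ne j$, and $t_y\le t_a$. Hence $K+\lambda I$ is the covariance matrix of

$$Y_j=B(t_j)+(1+\lambda-t_j)^{1/2}\xi_j,$$

where $B$ is Brownian motion and the $\xi_j$ are independent standard normal variables, independent of $B$.

Condition on all $Y_j$ with $j\notin\{a,y\}$, and let $V(t)$ be the conditional variance of $B(t)$. The conditional covariance matrix of $(Y_a,Y_y)$ is the inverse of the corresponding $2\times2$ submatrix of $G$. So $G_{aa}\ge G_{yy}$ exactly when the conditional variance of $Y_a$ is at most that of $Y_y$, that is, when

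$$V(t_a)\le V(t_y)+t_a-t_y.\tag{5}$$

*Step 3: proof of (5).* This is a case of the triangle inequality for effective resistance (Klein and Randić, 1993), and we include the argument. The variational formula for a Gaussian posterior variance gives

$$V(t)=\sup_{h\ne0}\frac{h(t)^2}{Q(h)},\qquad Q(h)=\int_0^1h'(u)^2\,du+\sum_{j\ne a,y}\frac{h(t_j)^2}{1+\lambda-t_j},$$

over $h\in H^1[0,1]$ with $h(0)=0$. Replacing $h$ by $|h|$, we may assume $h\ge0$.

Set $h_1=\min\{h,h(t_y)\}$ and $h_2=h-h_1$. Both functions are nonnegative, and $h_1'h_2'=0$ almost everywhere. Thus $Q(h_1)+Q(h_2)\le Q(h)$. Since $h_1(t_a)\le h_1(t_y)$ and $h_2(t_y)=0$,

$$h(t_a)\le\sqrt{V(t_y)\,Q(h_1)}+\sqrt{(t_a-t_y)\,Q(h_2)}\le\sqrt{\big(V(t_y)+t_a-t_y\big)\,Q(h)}.$$

This proves (5). ∎

**Upper bound in Theorem 1.** Fix $a\in\mathcal A$. We construct a random comparison set whose average uniform measure is dominated by $1/N$.

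Within a block, let $\omega(v)$ be the sum of $1/N(y)$ over the levels $y$ under node $v$. Put $n_v=1+\sum(l_{v'}-1)$, with the sum over the strict ancestors $v'$ of $v$. We claim that $\omega(v)\ge1/n_v$. At a terminal node,

$$\omega(b)=\frac{g_b}{n_b+g_b-1}\ge\frac1{n_b}.$$

At an internal node, induction gives $\omega(v)\ge l_v/(n_v+l_v-1)\ge1/n_v$, which proves the claim. The root $v$ of a side subtree for $a_k$ has $n_v\le N(a_k)$, and so $\omega(v)\ge1/N(a_k)$.

From each side subtree, with root $v$, select level $y$ with probability $1/(N(y)\omega(v))$. Make all selections independently. The resulting comparison set $S_k$ satisfies

$$\frac{\mathbb P(y\in S_k)}{N(a_k)}\le\frac1{N(y)}\qquad\text{for all }y\in\mathcal A_k,$$

with equality in the terminal node of $a_k$. Let $\mu_S$ be uniform on $S=\prod_kS_k$. Then

$$\mathbb E\,\mu_S(y)\le\frac1{N(y)}\le\Lambda(\pi)\,\pi(y)\qquad\text{for all }y\in\mathcal A.\tag{6}$$

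Write $T(y,y')=u_y^\top u_{y'}$ and $\Sigma_\mu=\sum_y\mu(y)u_yu_y^\top$. Let $X$ be the matrix with columns $\sqrt{\mu(y)}\,u_y$, so that $X^\top X=T_\mu$ and $XX^\top=\Sigma_\mu$. The identity $X^\top(XX^\top+\lambda I)^{-1}X=X^\top X(X^\top X+\lambda I)^{-1}$ and (4) show that, whenever $\mu(a)>0$,

$$F(\mu):=\frac{(T_\mu^{\,p})_{aa}}{\mu(a)}=c_p\int_0^\infty u_a^\top(\Sigma_\mu+\lambda I)^{-1}u_a\,\lambda^{p-1}\,d\lambda .$$

Hence $F$ is convex, nonincreasing in each weight, and homogeneous of degree $p-1$.

Let $K$ be the restriction of $T$ to $S$. Its $p$th power is the tensor product of the $p$th powers of the restricted blocks. By Lemma 1, $(K^p)_{aa}$ is a smallest diagonal entry of $K^p$. Therefore

$$F(\mu_S)=|S|^{1-p}(K^p)_{aa}\le|S|^{-p}\operatorname{tr}K^p=\operatorname{tr}T_{\mu_S}^{\,p}\le M_*(T).$$

Combining this with (6) and Jensen's inequality gives

$$\Lambda(\pi)^{p-1}F(\pi)=F\big(\Lambda(\pi)\pi\big)\le F(\mathbb E\mu_S)\le\mathbb EF(\mu_S)\le M_*(T).$$

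Maximizing over $a$ proves the upper bound.

**Lower bound in Theorem 1.** For $a\in\mathcal A$ and $0<\varepsilon\le1/2$, define block $k$ of a matrix $T^{a,\varepsilon}$ as follows.

- At internal nodes on the path to $a_k$, take $\rho_v=\varepsilon$.
- In the terminal node $b$ of $a_k$, take $e^{-\phi_j^b}=\varepsilon^{1/r_b}$.
- At all other internal nodes, take $\rho_v=1-\varepsilon$.
- In every other terminal node $b'$, take $e^{-\phi_j^{b'}}=(1-\varepsilon)^{1/r_{b'}}$.

This matrix is admissible. As $\varepsilon\to0$, block $k$ tends to the matrix of a partition, with entries one within cells and zero across cells. The $N(a_k)$ cells are the singletons of $\mathcal V_b$ and the side subtrees.

The limit $T^{a,0}$ thus has rank $N(a)$, and $a$ is a singleton cell. The singleton gives $M(T^{a,0},\pi)\ge\pi(a)^{p-1}$. Each $T^{a,0}_\mu$ has trace one and rank at most $N(a)$, so $M_*(T^{a,0})\le N(a)^{1-p}$. By continuity, the supremum in the theorem is at least $(N(a)\pi(a))^{p-1}$. Maximizing over $a$ completes the proof. ∎

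### A.2 Proof of Theorem 2

The RKHS of $R_\theta$ on the cube is the Sobolev space $H^s$, $s=\nu+d/2$, with an equivalent norm (Bull, 2011). Note that $p=d/(2s)$ and $(1-p)/p=2\nu/d$. Let $(\alpha_i,\chi_i)$ be the Mercer eigenpairs of $R_\theta$ for Lebesgue measure, in decreasing order. Then

$$\alpha_i\ge c\,i^{-1/p},\qquad\sum_i\frac{\alpha_i}{\alpha_i+\lambda}\,\chi_i(w)^2\le C\lambda^{-p}\quad\text{for all }w\text{ and }\lambda>0.\tag{7}$$

The first estimate holds because the singular values of the embedding $H^s\to L^2$ have order $i^{-s/d}$ (Edmunds and Triebel, 1996).

The sum in the second estimate equals $\sup_g g(w)^2/(\|g\|_{L^2}^2+\lambda\|g\|_{R_\theta}^2)$. Extend $g$ to $\mathbb R^d$ by Stein's operator, which is bounded on both $L^2$ and $H^s$. Fourier inversion and Cauchy–Schwarz then bound the supremum by a constant times $\int(1+\lambda|\xi|^{2s})^{-1}d\xi$, which is $C\lambda^{-p}$.

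**Lemma 2.** *For every positive definite matrix $T$, the design in Theorem 2(a) satisfies*

$$\mathcal E_T(D)^2\le C\,M(T,\pi)^{1/p}\,n^{-2\nu/d}.$$

*Proof.* Let $P$ be the sampling distribution, and let $(\sigma_j,\psi_j)$ be the eigenpairs of $T$ in $L^2(\pi)$. The eigenpairs $(\kappa_i,\varphi_i)$ of $R$ in $L^2(P)$ are the products of these with the Matérn eigenpairs. Apply (7) at $\lambda/\sigma_j$ and use $\sum_j\sigma_j^p\psi_j(a)^2=(T_\pi^{\,p})_{aa}/\pi(a)$. With $A=C\,M(T,\pi)$, this gives

$$\sum_i\frac{\kappa_i}{\kappa_i+\lambda}\,\varphi_i(x)^2\le A\lambda^{-p}\qquad\text{for all }x\text{ and }\lambda>0.$$

Set $\lambda_j=2^{-j}(4A)^{1/p}$ and $K_j(x,x')=\sum_{\kappa_i>\lambda_j}\varphi_i(x)\varphi_i(x')$. The last display implies

$$K_j(x,x)\le2^{jp-1},\qquad\sum_{\kappa_i\le\lambda_j}\kappa_i\varphi_i(x)^2\le\tau_j:=2A\lambda_j^{1-p}.$$

The rank of $K_0$ is $\int K_0(x,x)\,dP\le1/2$, so $K_0=0$.

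Let $f$ be a centered GP with covariance $R$, independent of the design. Put $f_0=0$. At stage $j\ge1$, use $n_j=\lceil2^{jp+1}\rceil$ fresh design points $x_{j,i}$ to form

$$f_j(x)=f_{j-1}(x)+\frac1{n_j}\sum_{i=1}^{n_j}K_j(x,x_{j,i})\,(f-f_{j-1})(x_{j,i}).$$

The function $f_{j-1}$ lies in the range of the projection $K_j$. Given $f$ and the earlier points, $f_j(x)$ therefore has mean $(K_jf)(x)$ and variance at most

$$\frac1{n_j}\int K_j(x,x')^2\,(f-f_{j-1})(x')^2\,dP(x').$$

Put $\delta_j=\sup_x\mathbb E(f(x)-f_j(x))^2$. Since $\int K_j(x,x')^2\,dP(x')=K_j(x,x)\le n_j/4$, we obtain

$$\delta_0\le\tau_0,\qquad\delta_j\le\tau_j+\delta_{j-1}/4.$$

As $\tau_{j-1}\le2\tau_j$, induction gives $\delta_j\le2\tau_j$.

Let $J\ge0$ be the last stage that can be completed with $n$ points. Then $n<\sum_{j\le J+1}n_j\le C2^{Jp}$, and hence $\delta_J\le CA^{1/p}n^{-(1-p)/p}$. The posterior mean has no larger mean squared error than $f_J$, which proves the lemma. ∎

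**Lemma 3.** *For every positive definite $T$ and every $m\ge L$,*

$$e_m(T)^2\ge c\,M_*(T)^{1/p}\,m^{-2\nu/d}.$$

*Proof.* Let $\mu$ attain $M_*(T)$, and let $\sigma_j$ be the eigenvalues of $T_\mu$. The covariance operator of the GP in $L^2(dw\times\mu)$ has eigenvalues $\alpha_i\sigma_j$.

For a fixed design with at most $m$ points, the posterior mean lies in a fixed space of dimension at most $m$. By optimality of principal components, $\int s_{T,D}^2\,dw\,d\mu$ is at least the sum of all eigenvalues except the $m$ largest. Averaging gives the same lower bound on $\mathcal E_T(D)^2$ for random designs.

By (7), the number of eigenvalues that are at least $\lambda$ is no smaller than

$$\sum_j\big\lfloor(c\sigma_j/\lambda)^p\big\rfloor\ge(c/\lambda)^pM_*(T)-L.$$

Take $\lambda=c\,(M_*(T)/(3m))^{1/p}$. Then at least $2m$ eigenvalues are at least $\lambda$, so $e_m(T)^2\ge m\lambda$. ∎

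**Part (a).** Theorem 1 gives $M(T,\pi)^{1/p}\le\Lambda(\pi)^{2\nu/d}M_*(T)^{1/p}$. Combine this with Lemmas 2 and 3.

**Part (b).** For a correlation matrix $T$, the eigenvalues of $T_{\pi^\star}$ lie in $[0,1]$, so $M(T,\pi^\star)\ge1$. Moreover, $M(\cdot,\pi^\star)$ is uniformly continuous on bounded sets of positive semidefinite matrices.

Take a finite $\delta$-net of the correlation matrices in operator norm, and add $\delta I$ to each member. For small enough $\delta$, this gives a finite family $\mathcal N$ of positive definite matrices such that every admissible $T$ has some $T'\in\mathcal N$ with

$$T\preceq T',\qquad M(T',\pi^\star)\le2M(T,\pi^\star).$$

Let $n_0=2|\mathcal N|$. The strategy first evaluates a design $D$ of $\lceil n/2\rceil$ independent points with allocation $\pi^\star$. For each $T'\in\mathcal N$, it then evaluates a maximizer of $\hat f_{T',D}-s_{T',D}$. It recommends the best point observed.

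If $\|f\|_T\le1$ and $T\preceq T'$, then $\|f\|_{T'}\le1$. By (3), the regret is at most $2\mathcal E_{T'}(D)$. Lemma 2, Theorem 1 and Lemma 3 now give the stated bound. ∎

### A.3 Proof of Theorem 3

**The kernels.** We use the blocks $T_k^{a,\varepsilon}$ from Appendix A.1. Let $\pi_k^a$ give mass $1/N(a_k)$ to each cell of the limiting partition, spread uniformly within the cell. By continuity,

$$M(T_k^{a,\varepsilon},\pi_k^a)\to N(a_k)^{1-p}\qquad\text{as }\varepsilon\to0.$$

By (1), $T_k^{a,\varepsilon}$ dominates $W_b-\varepsilon J_b$ extended by zero, where $b$ is the terminal node of $a_k$. That matrix tends to the identity on $\mathcal V_b$. Hence $((T_k^{a,\varepsilon})^{-1})_{a_ka_k}\le1+o(1)$.

Choose $\varepsilon$ separately in each block so that the resulting matrix $T_k^a$ satisfies

$$M(T_k^a,\pi_k^a)^{1/p}\le(1+\eta)^{\nu/d}N(a_k)^{2\nu/d},\qquad\big((T_k^a)^{-1}\big)_{a_ka_k}\le(1+\eta)^{\nu/d}.$$

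Put $T^a=\bigotimes_kT_k^a$ and $\beta=(1+\eta)^{q\nu/(2d)}$. Both quantities above multiply over blocks. Lemma 2, with allocation $\bigotimes_k\pi_k^a$, gives

$$e_m(T^a)\le C\beta\,\big(N(a)/m\big)^{\nu/d},\qquad\big((T^a)^{-1}\big)_{aa}\le\beta^2.\tag{8}$$

**A hidden bump.** Suppose that a random finite set has expected number of points at most $\bar n$ at combination $a$, where $\bar n\ge1$. Divide $[0,1]^d$ into $r^d$ equal cubes, with $r=\lceil(2\bar n)^{1/d}\rceil$. For one of the open cubes $U$, the random set misses $U\times\{a\}$ with probability at least $1/2$.

Rescale a fixed smooth nonnegative bump to obtain a function $g$ supported in $U$, with $\|g\|_{R_\theta}\le1$ and $\max g\ge cr^{-\nu}$. Define

$$f(w,y)=\beta^{-1}g(w)\,\mathbb 1\{y=a\}.$$

Then $\|f\|_{T^a}^2=\beta^{-2}\|g\|_{R_\theta}^2\big((T^a)^{-1}\big)_{aa}\le1$. By (8),

$$\max f\ge c\,\beta^{-1}\bar n^{-\nu/d}\ge c\Big(\frac{m}{(1+\eta)^q\,N(a)\,\bar n}\Big)^{\nu/d}e_m(T^a).\tag{9}$$

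**Part (a).** Run the strategy on the zero function, and consider its evaluations together with its recommendation. There are at most $n+1\le2n$ such points. So some $a$ has expected count at most

$$\bar n=2n\pi^\star(a)=\frac{2n}{\Lambda N(a)}.$$

We have $\bar n\ge1$ because $\Lambda\le L$ and $N(a)\le L$. Construct $f$ as above.

With probability at least $1/2$, all these points miss $U\times\{a\}$. On that event, the strategy run on $f$ with the same internal randomness sees only zeros and recommends a point where $f=0$. Its expected regret is therefore at least $\frac12\max f$, and (9) gives the claim.

For a design $D$, choose $a$ and $f$ in the same way. On the event $f|_D=0$, identity (2) gives $s_{T^a,D}(x^*)\ge\max f$ at a fixed maximizer $x^*$ of $f$. Hence $\mathcal E_{T^a}(D)\ge2^{-1/2}\max f$.

**Part (b).** Choose $a$ with $N(a)\pi(a)=1/\Lambda(\pi)$, and repeat the design argument with $\bar n=n\pi(a)$. ∎

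### A.4 Proof of Remark 3

We use the pigeonhole argument familiar from covering arrays. Divide the cube into $r^d$ equal cubes, with $r=\lceil(2n/\log_2q)^{1/d}\rceil$. Some open cube $U$ contains fewer than $\log_2q$ runs. Two factors $i\ne j$ must then agree on all of these runs.

With $g$ a bump on $U$ as above, the function $g(w)\mathbb 1\{a_i=0,\,a_j=1\}$ vanishes on the design. Its height is at least $c(\log q/n)^{\nu/d}$.

Take $\gamma_i=\gamma_j=1$, and let the other $\gamma_k$ tend to zero. In each other block, the constant function has squared norm $2/(1+e^{-\gamma_k})\to1$, and $M(T_k,\text{uniform})\to1$. For small enough $\gamma_k$, the function therefore has norm at most $C$, while Lemma 2 gives $e_n(T)\le Cn^{-\nu/d}$. Identity (2) completes the proof. ∎
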